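# METRIC REGULARITY OF CONVEX-COMPOSITE MULTIFUNCTIONS BY NESTED BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng gave an explicit metric regularity estimate for $G\circ f$, where $f$ is locally a small Lipschitz perturbation of a surjective bounded operator between Banach spaces and $G$ is a convex multifunction under which some ball covers a relative ball. We give a short, self-contained proof with the same constants and regions. It consists of one convex combination and one step that shrinks a ball, and it needs no series, fixed point theorem or variational principle.

*Mathematics Subject Classification*: 49J53, 47H04, 90C31.

*Key words and phrases*: Metric regularity, Convex multifunction, Lyusternik-Graves theorem, Nested balls.

## 1. INTRODUCTION

Banach's open mapping theorem has two classical nonlinear extensions. The first goes back to Lyusternik [9] in 1934 and Graves [5] in 1950: a surjective bounded operator between Banach spaces stays open at a linear rate after a small Lipschitz perturbation. The second was obtained by Ursescu [12] in 1975 and Robinson [11] in 1976: a closed convex multifunction between Banach spaces is open at the interior points of its range. Both lead to metric regularity, that is, to an estimate

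$$d(x,F^{-1}(z))\le \kappa\, d(z,F(x))$$

for all $(x,z)$ near a given point of the graph of $F$. In 2009, Zheng and Ng [14, Theorem 3.1] treated the two situations together. For a composite $F=G\circ f$, with $f$ as in Graves' theorem and $G$ a convex multifunction satisfying a covering condition, they proved that

$$d(x,F^{-1}(z))\le \frac{\tau\, d(z,F(x))}{\sigma+d(z,F(x))} \tag{1.1}$$

on an explicit region, with explicit $\tau,\sigma>0$. For related error bounds for convex multifunctions, see Li and Singer [8].

The proof in [14] uses convexity to reduce the problem to an equation $f(x')=y$, which it solves by a series of corrections. An induction bounds the residuals and the partial sums together, and three auxiliary parameters are then removed by limits. We know of no other published proof of this theorem, but known proofs of Graves' theorem can be substituted for its second half. The concise one in Ioffe's survey [6, Theorem 1.5] uses an auxiliary constant, two geometric estimates and a summation, and one must also check that the iterates stay in the domain. Other routes use Ekeland's principle (cf. [4]), the criterion of Fabian, Preiss and Ioffe (see [1, Proposition 1.5]) or a set-valued contraction principle (cf. [3]). These still need a correction step, and they leave the limiting construction to the quoted theorem.

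In this paper, we prove (1.1) by tracking a ball in place of a sum. A ball is called good if the residual at its center is less than a fixed multiple of its radius. One correction turns a good ball into a smaller good ball inside it. The nesting then keeps the iterates in the domain, makes them converge and bounds the distance to the solution, so none of these three facts needs an estimate of its own. The exact constant appears directly, with no auxiliary parameter. The whole argument consists of Proposition 2.1 and the proof at the end of Section 3. We also shorten the deduction of the qualitative result [14, Theorem 3.3].

The simplification lies in this arrangement, and the individual ideas have earlier sources. The correction step is that of Lyusternik and Graves. The convexity step is Robinson's extrapolation as used in [14], written here as a single combination. Covering on systems of balls was developed by Dmitruk, Milyutin and Osmolovskii [2], and this is the closest antecedent of Section 2 known to us. Pták's nondiscrete induction [10] and the use of nested balls in fixed point theory (see [7]) are also related.

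All spaces are real. We write $B(x,s)$ and $\bar B(x,s)$ for the open and closed balls of radius $s>0$, and $\mathrm{aff}(A)$ and $\mathrm{ri}(A)$ for the affine hull of $A$ and the interior of $A$ relative to it. A multifunction $G$ is convex (closed) if its graph $\mathrm{gph}(G)$ is convex (closed). For a surjective bounded linear operator $T:X\to Y$ between Banach spaces, put

$$\|T^{-1}\|:=\inf\{M\ge 0:\ d(0,T^{-1}(v))\le M\|v\|\ \ \forall v\in Y\},\qquad c:=\|T^{-1}\|^{-1}.$$

We leave aside the trivial case $Y=\{0\}$, so $c$ is finite. Our hypotheses will always include $c>0$, which is also guaranteed by the open mapping theorem. By definition $d(0,T^{-1}(v))\le\|v\|/c$, and hence

$$B(0,cs)\subset T(B(0,s))\quad\forall s>0. \tag{1.2}$$

The completeness of $X$ enters through Cantor's familiar lemma.

**Lemma 1.1.** *If the balls $\bar B(u_n,s_n)$ in a Banach space decrease and $s_n\to0$, then $u_n$ converges to a point lying in all of them.*

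Indeed, $u_m\in\bar B(u_n,s_n)$ for $m\ge n$, so the centers form a Cauchy sequence whose limit lies in each ball.

## 2. NESTED BALLS AND THE LYUSTERNIK-GRAVES THEOREM

We first prove Graves' theorem on an arbitrary closed ball.

**Proposition 2.1.** *Let $X$ be a Banach space, $Y$ a normed space, $0<L<c$, and let $T:X\to Y$ be a linear operator satisfying (1.2). Let $f$ be a continuous function from $D:=\bar B(x,s_0)$ to $Y$ such that*

$$\|f(x_1)-f(x_2)-T(x_1-x_2)\|\le L\|x_1-x_2\|\quad\forall x_1,x_2\in D.$$

*Then $y\in f(D)$ whenever $\|y-f(x)\|<(c-L)s_0$.*

*Proof.* Put $q:=L/c\in(0,1)$, and call a ball $\bar B(u,s)\subset D$ *good* if

$$\|y-f(u)\|<c(1-q)s.$$

By assumption, $D$ is good. If $\bar B(u,s)$ is good, (1.2) gives $h$ with $Th=y-f(u)$ and $\|h\|<(1-q)s$. Then $\bar B(u+h,qs)\subset\bar B(u,s)$, and this smaller ball is good because

$$\|y-f(u+h)\|=\|f(u)+Th-f(u+h)\|\le cq\|h\|<c(1-q)\,qs.$$

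Thus there is a decreasing sequence of good balls with radii $q^ns_0$. By Lemma 1.1, their centers $u_n$ converge to some $x'\in D$. Since the balls are good, $f(u_n)\to y$, and so $f(x')=y$. ∎

**Remark.** Taking $X=Y$, $T=I$, $f=I-g$ and $y=0$, one obtains the existence part of the local contraction principle for $g$. So the single limit above is the one already needed for that principle.

## 3. METRIC REGULARITY OF CONVEX-COMPOSITE MULTIFUNCTIONS

The following is the main theorem of Zheng and Ng [14, Theorem 3.1].

**Theorem 3.1.** *Let $X,Y$ be Banach spaces and $Z$ a normed space. Let $F=G\circ f$, where $f:X\to Y$ is continuous and $G:Y\rightrightarrows Z$ is convex but need not be closed. Let $b\in F(a)$, let $T:X\to Y$ be a surjective bounded linear operator, and put $c:=\|T^{-1}\|^{-1}$. Assume that $r,\delta_1,\delta_2>0$ and $0<L<c$ satisfy*

$$B(b,r)\cap\mathrm{aff}(G(Y))\subset G(B(f(a),\delta_1)) \tag{3.1}$$

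*and*

$$\|f(x_1)-f(x_2)-T(x_1-x_2)\|\le L\|x_1-x_2\|\quad\forall x_1,x_2\in B(a,\delta_2). \tag{3.2}$$

*Take $\gamma,\delta>0$ with*

$$\gamma<\delta_1\quad\text{and}\quad\frac{\gamma+(\|T\|+c)\delta}{c-L}\le\delta_2, \tag{3.3}$$

*take $\gamma_1\in(0,\gamma r/\delta_1)$, and put*

$$\tau:=\frac{\gamma+(\|T\|+L)\delta}{c-L},\qquad\sigma:=\frac{\gamma r}{\delta_1}-\gamma_1.$$

*Then, for all $x\in B(a,\delta)$ and $z\in\mathrm{aff}(G(Y))\cap B(b,\gamma_1)$,*

$$d(x,F^{-1}(z))\le\frac{\tau\,d(z,F(x))}{\sigma+d(z,F(x))}, \tag{3.4}$$

*where the right-hand side means $+\infty$ if $F(x)=\emptyset$.*

**Remark.** The proof also allows $\gamma=\delta_1$. It works for an incomplete normed space $Y$ as well, provided that $c$ is a number for which (1.2) holds.

The proof is given at the end of the section. First we deduce [14, Theorem 3.3], which is stated in terms of

$$L(f,T,a):=\limsup_{(x,h)\to(a,0)}\frac{\|f(x+h)-f(x)-Th\|}{\|h\|}.$$

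The deduction in [14] proves that $\mathrm{aff}(F(X))=\mathrm{aff}(G(Y))$. Intersecting the values of $G$ with $\mathrm{aff}(F(X))$ makes this unnecessary. To keep the deduction self-contained, we include the classical Baire category argument for the Robinson-Ursescu theorem (cf. [11, 12, 13]). It plays no part in the proof of Theorem 3.1.

**Theorem 3.2.** *Let $X,Y$ be Banach spaces, $Z$ a normed space and $F=G\circ f$, where $f:X\to Y$ is continuous and $G:Y\rightrightarrows Z$ is closed and convex. Assume that $E:=\mathrm{aff}(F(X))$ is complete, that $b\in F(a)\cap\mathrm{ri}(F(X))$, and that $L(f,T,a)<\|T^{-1}\|^{-1}$ for some surjective bounded linear operator $T:X\to Y$. Then there are $\kappa,\rho>0$ such that*

$$d(x,F^{-1}(z))\le\kappa\,d(z,F(x))\quad\forall (x,z)\in B(a,\rho)\times(E\cap B(b,\rho)). \tag{3.5}$$

*Proof.* After translations, $f(a)=0$ and $b=0$, so $E$ is a Banach space. Replace $Z$ by $E$ and $G$ by $G(\cdot)\cap E$. This leaves $F$ unchanged and $G$ closed and convex, and now $G(Y)\supset F(X)$ is a neighborhood of $0$.

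Since $\mathrm{gph}(G)$ is convex and contains $(0,0)$, the set $C:=G(\bar B(0,1))$ is convex and absorbing. Baire's theorem, applied to the closed symmetric convex absorbing set $\mathrm{cl}(C)\cap(-\mathrm{cl}(C))$, gives $r>0$ with $B(0,2r)\subset\mathrm{cl}(C)$. Given $z_0\in B(0,r)$, we can therefore choose successively $(y_n,w_n)\in\mathrm{gph}(G)$ with

$$\|y_n\|\le1\quad\text{and}\quad z_n:=2z_{n-1}-w_n\in B(0,r).$$

The sums $\sum_{k=1}^n2^{-k}(y_k,w_k)$ lie in $\mathrm{gph}(G)$ and have second coordinate $z_0-2^{-n}z_n$. They converge to a point $(y,z_0)$ with $\|y\|\le1$, and $z_0\in G(y)$ because $G$ is closed. Hence (3.1) holds with $\delta_1=2$.

Choose $L$ strictly between $L(f,T,a)$ and $\|T^{-1}\|^{-1}$. Then (3.2) holds for some $\delta_2>0$, and (3.3) holds for small $\gamma,\delta>0$. For any admissible $\gamma_1$, Theorem 3.1 gives (3.5) with $\kappa=\tau/\sigma$ and $\rho=\min\{\delta,\gamma_1\}$. ∎

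It remains to prove the main theorem.

*Proof of Theorem 3.1.* Translating in $Y$ and $Z$, we may assume that $f(a)=0$ and $b=0$. Then $(0,0)\in\mathrm{gph}(G)$, and $\mathrm{aff}(G(Y))$ is a linear subspace. Fix $x$ and $z$ as in the statement. The second inequality in (3.3) says exactly that $\delta+\tau\le\delta_2$. Together with (3.2), this gives

$$\bar B(x,\tau)\subset B(a,\delta_2)\quad\text{and}\quad\|f(x)\|\le(\|T\|+L)\delta. \tag{3.6}$$

We may assume that $F(x)\ne\emptyset$ and $z\notin F(x)$, as (3.4) is otherwise trivial. Take any $z'\in F(x)$ and put

$$\theta:=\frac{\gamma}{\delta_1},\qquad t:=\frac{\|z-z'\|}{\sigma+\|z-z'\|},\qquad w:=\frac1\theta\Big(z+\sigma\frac{z-z'}{\|z-z'\|}\Big),$$

so that $z=(1-t)z'+t\theta w$. We have $w\in\mathrm{aff}(G(Y))$ and $\|w\|<(\gamma_1+\sigma)/\theta=r$. By (3.1), $w\in G(v)$ for some $v$ with $\|v\|<\delta_1$. The convex combination of the points $(f(x),z')$, $(v,w)$, $(0,0)$ of $\mathrm{gph}(G)$ with weights $1-t$, $t\theta$, $t(1-\theta)$ shows that

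$$z\in G(y),\quad\text{where}\quad y:=(1-t)f(x)+t\theta v.$$

By (3.6),

$$\|y-f(x)\|=t\|\theta v-f(x)\|<t\big(\gamma+(\|T\|+L)\delta\big)=(c-L)\,t\tau.$$

Proposition 2.1, applied on $\bar B(x,t\tau)\subset B(a,\delta_2)$, gives a point $x'$ of this ball with $f(x')=y$. Thus $z\in F(x')$, and

$$d(x,F^{-1}(z))\le t\tau=\frac{\tau\|z-z'\|}{\sigma+\|z-z'\|}.$$

Taking the infimum over $z'\in F(x)$ yields (3.4). ∎
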